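# The ICP Algorithm Has Polynomial Smoothed Complexity under Rigid Motions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a polynomial smoothed upper bound on the number of iterations of the Iterative Closest Point (`ICP`) algorithm in the form proposed by Besl and McKay, where each iteration computes an optimal rotation as well as an optimal translation. Arthur and Vassilvitskii obtained such a bound in 2006 for translations alone. For rigid motions of $m$ points against $n$ points in $\mathbb R^d$, the best bound we know of is the worst-case bound $(mn)^{O(d^2)}$. We show that after a Gaussian perturbation of standard deviation $\sigma$, the expected length of the longest run is polynomial in $m$, $n$, $d$ and $1/\sigma$. The exponent is an absolute constant, the starting pose may depend on the perturbed input, and the optimal rotations need not be unique or well conditioned.

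## 1. Introduction

Does `ICP` remain fast once it is allowed to rotate? The algorithm aligns one point set with another by repeating two steps: match every point to its nearest neighbor, and apply the rigid motion that best fits these matches. It can need exponentially many iterations, yet it is the standard method for registration [6, 13], and its variants are also run in high dimension, for example on word embeddings [8].

The accepted explanation is the smoothed analysis of Spielman and Teng [14], in which an adversary's input is slightly perturbed at random. For `ICP`, this explanation has covered only a simplified algorithm that never rotates. We establish it for the original algorithm.

### 1.1. The `ICP` algorithm

Ezra, Sharir and Efrat [7] began the combinatorial study of `ICP` under translations, and bounded the number of iterations by $O(m^dn^d)$. Arthur and Vassilvitskii [2] showed that the exponent must grow linearly with $d$ in the worst case, and that it drops to an absolute constant on perturbed inputs. They also gave a smoothed bound for `k-means`, which Arthur, Manthey and Röglin [1] later made polynomial.

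Theoretical work on `ICP` with rotations has addressed other questions, such as local convergence rates [12], initialization [10] and approximation of the global optimum [9]. We know of no earlier bound on its number of iterations, worst-case or smoothed, whose exponent is independent of $d$.

**Theorem 1.1** (Smoothed complexity under rigid motions). *There is an absolute constant $C$ with the following property. Let $a_1,\dots,a_m,b_1,\dots,b_n\in\mathbb R^d$ be independent Gaussian points with means in the unit ball and covariance $\sigma^2I$, where $0<\sigma\le1$. Let $T$ be the largest number of iterations of `ICP` under rigid motions, over all starting poses and all choices among optimal motions. Then*
$$\mathbb E[T]\le (m+n+d+1/\sigma)^C .$$
*The same holds if reflections are allowed.*

The exponent given by our proof is very large, so the theorem does not improve the worst-case bound when $d=3$. Its content is that the exponent no longer depends on the dimension.

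### 1.2. Overview

As in [2], we show that the potential cannot keep dropping by tiny amounts. For translations this can be done one iteration at a time. If many points change neighbors, one of them gains substantially. If few do, the centroid of the matched points either moves substantially or stays fixed, and in the latter case the algorithm stops.

With rotations, it need not stop. Suppose $k$ points exchange their neighbors along a cycle. The centroid stays fixed, but the exchange exerts a torque. Informally, the rotation can be chosen to cancel the torque, and the translation to create all but one of the $k$ required ties. That leaves one condition on the input against $(mn)^{\Theta(k)}$ possible cycles, so a union bound over single iterations fails. Consecutive iterations are also hard to compare, because the optimal rotation can jump while the potential hardly changes.

Our proof has three parts. Section 4 rules out all slow iterations except exchanges of intermediate size. Section 5 introduces *shears*, which re-randomize the points of an exchange without changing its torque. Section 6 shows that in a long slow sequence, two consecutive rotations nearly agree on about half of the directions of an exchange, and that this is unlikely.

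We take the potential framework from [2], along with the arguments behind Sections 4.1 and 4.2 and the use of maximum-volume bases. Analyzing several iterations together is an idea from the work on `k-means` [1, 2]. The stability of Gaussian densities under small changes of variables was exploited in [14].

## 2. Preliminaries

Let $A$ and $B$ be the matrices with columns $a_i$ and $b_j$, and let $\mathcal G$ be $SO(d)$ or $O(d)$. For an *assignment* $N:[m]\to[n]$, a matrix $R\in\mathcal G$ and $t\in\mathbb R^d$, the potential is
$$\phi(N,R,t)=\sum_i\|Ra_i+t-b_{N(i)}\|^2 .$$
Starting from any $(R_0,t_0)$, iteration $j=1,2,\dots$ of `ICP` does the following.

1. Let $N_j(i)$ be the index of the point of $B$ nearest to $R_{j-1}a_i+t_{j-1}$, taking the smallest index in case of a tie.
2. Let $(R_j,t_j)$ be any minimizer of $\phi(N_j,\cdot,\cdot)$, and let $\phi_j$ be the minimum.
3. Stop if $j\ge2$ and $\phi_j=\phi_{j-1}$.

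Put $\nu=m+n+d+1/\sigma$. Since $\phi_j$ depends only on $N_j$, the assignments before the last iteration are distinct. A nearest-neighbor assignment is determined by the signs of $mn^2$ affine functions of $(R,t)\in\mathbb R^{d^2+d}$, so there are $\nu^{O(d^2)}$ such assignments. Hence
$$T\le 1+\min\{n^m,\ \nu^{O(d^2)}\}.\tag{1}$$

Let $\bar a$ and $\bar b_N$ be the means of the $a_i$ and of the $b_{N(i)}$, and put $M_N=\sum_i(b_{N(i)}-\bar b_N)a_i^T$. Expanding the squares gives
$$\phi(N,R,t)=\sum_i\|a_i-\bar a\|^2+\sum_i\|b_{N(i)}-\bar b_N\|^2-2\operatorname{tr}(R^TM_N)+m\|R\bar a+t-\bar b_N\|^2.\tag{2}$$
Thus $R_j$ maximizes $\operatorname{tr}(R^TM_{N_j})$, and $t_j=\bar b_{N_j}-R_j\bar a$.

**Remark 2.1.** Long runs under translations, such as the exponential ones in [2], give long runs under rigid motions. First remove ties: in one extra dimension, place $a_i$ at height $H-1$ and $b_j$ at height $H+\kappa j$, and add the mirror image about height $0$, with $H$ large and $\kappa>0$ small. Given a run without ties in $\mathbb R^d$, take $2d$ copies of the instance shifted by $\pm Le_1,\dots,\pm Le_d$. Then $M_N$ becomes $2dM_N+2mL^2I$, and its optimal rotation is $I+O(L^{-2})$. For large $L$, every copy follows the original run.

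### 2.1. Conventions

We choose absolute constants in the following order: $\eta$ small, $\theta$ small, $r_0$ large, $d_0$ large, and $C_0$ large. By (1) we may assume $d\ge d_0$. Until Section 7 we fix $\epsilon\le\nu^{-C_0}$ and put
$$\gamma=\epsilon^\theta,\qquad \xi=\epsilon^{1/100},\qquad \rho=\mathrm{poly}\cdot\sqrt\epsilon .$$
Here poly stands for $\nu^{O(1)}$, and the factor in $\rho$ is fixed by Lemma 2.2. By the choice of $C_0$, every such factor is at most $\gamma^{-1/2}$.

We write $x\lesssim y$ for $|x|\le\gamma^{-O(1)}y$, where the implied constant does not depend on the five constants above. Since $\theta$ is small, these factors are negligible against the fixed powers of $\epsilon$ that we use. Singular values are written $s_1\ge s_2\ge\cdots$. A matrix has *rank at most $\ell$ up to $\delta$* if all but at most $\ell$ of its singular values are $\lesssim\delta$. The orthogonal projection onto a subspace $U$ is $P_U$.

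An event is **$u$-rare** if its probability is at most $\epsilon^{cu}$, for some $c>0$ that depends only on $\eta$ and $\theta$. A union of $\nu^{O(u)}$ such events is again $u$-rare. By the choice of $r_0$, a union of $u$-rare events, one for each integer $u\ge r_0$, has probability at most $\epsilon$.

The input is **bounded** if all its points have norm at most $\nu^2$. By Gaussian concentration, this fails with probability at most $1/(n^m+1)$.

### 2.2. Moves

The *assignment matrix* $\Pi$ of $N$ is the $n\times m$ matrix whose $i$th column is $e_{N(i)}$. A *move matrix* is a nonzero difference $D=\Pi'-\Pi$. It is the incidence matrix of a directed multigraph on $[n]$, which has an edge $i$ from $N(i)$ to $N'(i)$ whenever these differ. We write $k$ for the number of edges, and
$$r=\operatorname{rank}D,\qquad \mathcal W=\operatorname{col}(D),\qquad W=B\mathcal W,\qquad w_i=BDe_i,\qquad \Delta=BDA^T=\sum_iw_ia_i^T.$$
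Primes denote the same objects for a second matrix $D'$.

There are $\nu^{O(k)}$ move matrices with $k$ edges. The graph has $n-r$ components, and between $r+1$ and $2r$ non-isolated vertices. Since $DD^T$ is a graph Laplacian, the nonzero singular values of $D$ lie between $1/\mathrm{poly}$ and poly. The same bounds hold for assignment matrices.

We call $D$ **balanced** if $D\mathbf 1=0$, that is, if $N$ and $N'$ use each point of $B$ equally often. Every component is then strongly connected.

A *move* of `ICP` is a step from $N_j$ to $N_{j+1}$ with $\phi_{j+1}<\phi_j$. It is **slow** if $\phi_j-\phi_{j+1}\le\epsilon$. We say that $R\in O(d)$ is **critical** for a matrix $Z$ if
$$\|R^TZ-Z^TR\|=\|ZR^T-RZ^T\|\le\rho.$$

**Lemma 2.2.** *Consider a slow move from $N=N_j$ to $N'=N_{j+1}$ on a bounded input, and let $(R,t)=(R_j,t_j)$.*

1. *$R$ maximizes both $\operatorname{tr}(R^TM_N)$ and $\operatorname{tr}(R^TM_{N'})$ over $\mathcal G$ to within $\epsilon$.*
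2. *$\|BD\mathbf 1\|\le\rho$, and $R$ is critical for $M_N$, $M_{N'}$ and $\Delta$.*
3. *For every $i$, $\ \big|2\langle w_i,Ra_i+t\rangle-\|b_{N'(i)}\|^2+\|b_{N(i)}\|^2\big|\le\epsilon$. Equivalently, with $\psi=(\|b_l-\bar b_N\|^2)_{l\in[n]}$,*
$$|2\langle w_i,R(a_i-\bar a)\rangle-\langle De_i,\psi\rangle|\le\epsilon.\tag{3}$$

*Proof.* We have $\phi_j\ge\phi(N',R,t)\ge\phi_{j+1}\ge\phi_j-\epsilon$. The expression in part 3 is the gain of point $i$ from its reassignment. These gains are nonnegative and sum to at most $\epsilon$.

By (2), the same inequalities give part 1 and $m\|\bar b_{N'}-\bar b_N\|^2\le\epsilon$. Hence $\|BD\mathbf 1\|\le\sqrt{m\epsilon}$. For a skew matrix $\Omega$ of norm one, the function $x\mapsto\operatorname{tr}((Re^{x\Omega})^TM_{N'})$ has second derivative at most poly in absolute value. At $0$ it is within $\epsilon$ of its maximum, so its derivative there is at most $\mathrm{poly}\cdot\sqrt\epsilon$. The same holds for $M_N$. Finally, $\Delta=M_{N'}-M_N+(BD\mathbf 1)\bar a^T$. □

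**Remark 2.3.** If $D$ is balanced, there are at least $r/3$ edges with distinct tails, such that none of these tails is the head of one of these edges. To find them, choose one outgoing edge at each non-isolated vertex. A loopless digraph of out-degree at most $c$ is $(2c+1)$-colorable, so we can take the edges leaving a largest color class.

## 3. Properties of perturbed inputs

### 3.1. Three probability bounds

We use the following fact [2, Lemma 4.5]: a finite set of vectors contains a basis of its span in which every vector of the set has coefficients in $[-1,1]$.

**Lemma 3.1.** *Let $x$ consist of at most* poly *independent variables, each with density at most* poly.

1. *If $\Lambda$ has $p$ singular values at least $\kappa$, then $\Pr[\|\Lambda x-y\|\le\delta]\le(\mathrm{poly}\cdot\delta/\kappa)^p$ for every $y$.*
2. *If the variables form a $p\times p'$ matrix $Z$ and $\ell<\min(p,p')$, then $\Pr[s_{\ell+1}(Z)\le\delta]\le2^{p'}(\mathrm{poly}\cdot\delta)^{(p-\ell)(p'-\ell)}$.*

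*Proof.* For part 1, project onto the top $p$ left singular vectors. By the Cauchy–Binet formula, some $p\times p$ minor is then at least $(\kappa/\mathrm{poly})^p$ in absolute value. Condition on the variables outside this minor.

For part 2, apply the fact above to the columns of the best rank-$\ell$ approximation of $Z$. It gives $\ell$ columns of $Z$ whose span is within $\mathrm{poly}\cdot\delta$ of every other column. Take a union bound over these columns, condition on them, and apply part 1 to each remaining column. □

**Lemma 3.2.** *Let $Y=Y_0+\sigma\Gamma C$, where $\Gamma$ is a standard Gaussian matrix with $p$ columns and at least $2p+1$ rows, and $\|C^{-1}\|\le\mathrm{poly}$. Then $Y^TY$ has density at most $\nu^{O(p^2)}$.*

*Proof.* Split off a $(p+1)$-dimensional subspace orthogonal to the columns of $Y_0$. It contributes an independent summand $\sigma^2C^TVC$, where $V$ is Wishart with $p+1$ degrees of freedom. The density of $V$ on positive definite matrices is $c_pe^{-\operatorname{tr}V/2}$ with $c_p\le1$ [11]. □

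**Lemma 3.3** (Resampling). *Let $\mathcal E$ be a set of inputs $\omega=(A,B)$ whose points have norm at most $2\nu^2$. If a linear map $L$ on inputs is within a sufficiently small $1/\mathrm{poly}$ of the identity, then $\Pr[L\omega\in\mathcal E]$ and $\Pr[\omega\in\mathcal E]$ differ by a factor of at most $2$. Consequently, for any random family $L_h$ of such maps,*
$$\Pr[\omega\in\mathcal E]\le2\sup_\omega\Pr_h[L_h\omega\in\mathcal E].$$

*Proof.* Near $\mathcal E$, the logarithm of the Gaussian density has gradient at most poly, and $\det L$ is close to $1$. This gives the first claim. For the second, average over $h$ and exchange the two expectations. □

### 3.2. Few critical rotations

The input is in **general position** if it satisfies two conditions.

- Any set of at most $(1-\eta)d$ columns of $A$, or of $B$, forms a matrix with least singular value at least $\gamma$.
- For the incidence matrix $F$ of any forest on $[n]$ with $2d$ edges, $s_d(BF)\ge\gamma$.

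A move matrix is **admissible** if $k\ge r_0$ and either $r\le d/100$ or $r\ge3d$. Put $\bar r=\min(r,d)$. For an admissible $D$ and an input in general position, $BD$ has exactly $\bar r$ nonzero singular values, all at least $\gamma/\mathrm{poly}$.

**Definition 3.1.** *A pair $p<p'\le d$ with $p\le\bar r$ is* **close** *if $s_p(\Delta)-s_{p'}(\Delta)\le\gamma^2$. We call $\Delta$* **separated** *if it has rank $\bar r$ and at most $\eta k$ close pairs. The input is* **tame** *if it is bounded and in general position, and $\Delta$ is separated for every admissible $D$.*

If $\Delta$ is separated, then $W$ is its range.

**Proposition 3.4.** *The probability that the input is bounded but not tame is at most $2\epsilon$.*

*Proof.* Failure of general position is $d$-rare, by Lemma 3.1(2) and a union bound. For forests, we first replace $F$ by an orthonormal basis of its column space.

Now fix an admissible $D$, and fix a bounded $B$ in general position. In an orthonormal basis of $W$, we can write $\Delta$ as the $\bar r\times d$ matrix $C(AQ)^T$, where $Q$ has orthonormal columns and $\|C^{-1}\|\le\mathrm{poly}/\gamma$. The entries of $AQ$ are independent Gaussians, so $\Delta$ has rank $\bar r$ almost surely. For a suitable $\delta=\gamma/\mathrm{poly}$, moving $\Delta$ by at most $d\delta$ changes its density by a factor of at most $2$, as long as $\|AQ\|\le\mathrm{poly}$.

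In singular value coordinates, Lebesgue measure has density proportional to
$$\prod_{p<p'\le\bar r}(s_p^2-s_{p'}^2)\prod_{p\le\bar r}s_p^{\,d-\bar r}$$
(see [11]). Consider the injective map that keeps the singular vectors and replaces $s_p$ by $s_p+(\bar r+1-p)\delta$. No factor decreases, and each close pair contributes an increase by a factor of at least $\delta/\gamma^2\ge\gamma^{-1/2}$. Since the image has probability at most one, the event that $A$ is bounded and there are more than $\eta k$ close pairs has probability at most $2\gamma^{\eta k/2}$. This is $k$-rare, and we sum over $D$. □

**Lemma 3.5.** *If $\Delta$ is separated, there is a list of at most $\epsilon^{-3\eta k}$ critical matrices, depending only on $\Delta$, such that every critical $R$ satisfies $\|(R-\tilde R)^TP_W\|\lesssim\rho$ for some $\tilde R$ on the list.*

*Proof.* Let $\Delta=U\Sigma V^T$ be a full singular value decomposition, and put $O=U^TRV$. The two forms of criticality bound $s_{p'}O_{p'p}-s_pO_{pp'}$ and $s_pO_{p'p}-s_{p'}O_{pp'}$ by $\rho$ in absolute value. Adding and subtracting gives
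$$|O_{pp'}|\le2\rho/|s_p-s_{p'}|.\tag{4}$$
The first $\bar r$ rows of $O$ determine $R^TP_W$. If $p$ is in no close pair, row $p$ is $\pm e_p$ up to an error $\lesssim\rho$. In the other rows, all but a total of $4\eta k$ entries are $\lesssim\rho$. Classify critical matrices by the signs, and by these entries rounded to multiples of $\rho$. There are at most $2^k(3/\rho)^{4\eta k}$ classes, and we take one member from each. □

Whenever $\Delta$ is fixed, we may therefore treat $R^T|_W$ as fixed, at the price of a factor $\epsilon^{-3\eta k}$ and an error $\lesssim\rho$. We call this *fixing $R$ from the list*.

## 4. A single slow move

**Definition 4.1.** *A move matrix is* **regular** *if it is balanced, $r_0\le r\le d/100$, and $k<3r$.*

**Proposition 4.1.** *The probability that the input is tame and some run has a slow move that is not regular is at most $\mathrm{poly}\cdot\epsilon\log(1/\epsilon)$.*

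Every matrix that is not regular falls under one of the next four cases. All events in this section include tameness.

### 4.1. Case 1: Unbalanced moves with $r<3d$

Here $D\mathbf 1$ is a nonzero integer vector with at most $6d$ nonzero entries, so it has $\nu^{O(d)}$ possible values. For each of them, $\Pr[\|BD\mathbf 1\|\le\rho]\le(\mathrm{poly}\cdot\rho)^d$. This case is $d$-rare.

### 4.2. Case 2: Admissible moves with $k\ge3\bar r$

This case includes all moves with $r\ge3d$. Fix $D$ and condition on $B$. Let $P$ be the projection onto the row space of $BD$, and condition also on $AP$. This determines $\Delta$ and is independent of $A(I-P)$. Fix $R$ from the list, and fix $P_Wt$ from a $\rho$-net of size $(\mathrm{poly}/\rho)^{\bar r}$.

Choose a set $F$ of $\bar r$ edges such that every other edge $l$ has $w_l=\sum_{i\in F}c_{il}w_i$ with $|c_{il}|\le1$. Then $f_l=e_l-\sum_ic_{il}e_i$ lies in $\ker BD$. Lemma 2.2(3) prescribes each of the $k-\bar r$ numbers $\langle R^Tw_l,a_l\rangle$ up to an error $\lesssim\rho$.

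Adding $(R^Tw_l)f_l^T$ to $A$ preserves $AP$. It changes the $l$th number by $\|w_l\|^2\ge\gamma^2$ and leaves the others alone. By Lemma 3.1(1), the total probability is at most
$$\epsilon^{-3\eta k}\,\gamma^{-O(k)}\,\rho^{\,k-2\bar r}.$$
This is $k$-rare, since $k-2\bar r\ge k/3$. We sum over $D$.

### 4.3. Case 3: Balanced moves with $r>d/100$

We find $\Omega(d^2)$ conditions, which pays for a union bound over all nearest-neighbor assignments.

The assignments $N$ and $N'$ have the same image $J$ and the same mean $\bar b$. Choose $I_1\subseteq[m]$ of size $\min(|J|,\lfloor(1-\eta)d\rfloor)$ on which $N'$ is injective. Choose a set $I_2$ of $p=\lfloor d/300\rfloor$ edges as in Remark 2.3.

Take a union bound over $I_1$, $I_2$, and the values of $N$ and $N'$ on $I=I_1\cup I_2$. Condition on $B$ and on the $a_i$ with $i\notin I$. As in (1), the values of $N$ and $N'$ outside $I$ now have $\nu^{O(d^2)}$ possibilities, so we fix these too.

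Let $U=\operatorname{span}\{b_j:j\in J\}$ have dimension $u$. The isometries $U\to\mathbb R^d$ have a $\rho$-net of size $\nu^{O(d^2)}\rho^{-\beta(u)}$, where $\beta(u)=ud-u(u+1)/2$. Fix $R^T|_U$ from this net. Write $x\wedge y=xy^T-yx^T$. Criticality for $M_{N'}$ and $M_N$ prescribes, up to an error $\lesssim\rho$, the values at $(a_i)_{i\in I}$ of the linear maps
$$\Lambda_1(y)=\sum_{i\in I}R^T(b_{N'(i)}-\bar b)\wedge y_i,\qquad\Lambda_2(y)=\sum_{i\in I}R^T(b_{N(i)}-\bar b)\wedge y_i .$$
The matrix with columns $b_{N'(i)}-\bar b$, for $i\in I$, has at least $u_1=|I_1|-1\ge u-\eta d-2$ singular values that are at least $\gamma$. Writing $\Lambda_1$ in its singular bases shows that $\Lambda_1$ has at least $\beta(u_1)$ singular values $\gtrsim1$.

Next, extend the span of the vectors $R^Tb_{N'(i)}$, $i\in I_2$, to a $p$-dimensional space $Q$. Do so using directions orthogonal to all $R^Tb_{N(i)}$ and $R^Tb_{N'(i)}$ with $i\in I_2$. Consider the $y$ supported on $I_2$ that satisfy
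$$y_i\in Q,\qquad\sum_i y_i=0,\qquad\sum_i R^Tb_{N'(i)}\wedge y_i=0.$$
They form a subspace of $\ker\Lambda_1$ of dimension at least $p^2-p-\binom p2=\binom p2$. On this subspace,
$$P_{Q^\perp}\Lambda_2(y)=\sum_i(P_{Q^\perp}R^Tb_{N(i)})y_i^T,$$
which has norm $\gtrsim\|y\|$ by general position.

Hence $(\Lambda_1,\Lambda_2)$ has at least $\beta(u_1)+\binom p2$ singular values $\gtrsim1$. By Lemma 3.1(1), the total probability is at most $\gamma^{-O(d^2)}\rho^{\binom p2-\eta d^2-2d}$. This case is $d^2$-rare.

### 4.4. Case 4: Balanced moves with $r<r_0$ and $k<3r_0$

In this subsection, poly may depend on $r_0$. There are poly such matrices, so we fix one. Let $s_p=s_p(\Delta)$, and let $g=\min_{p\le r}(s_p-s_{p+1})$ be the smallest gap.

Let $Q$ be an orthonormal basis of the row space of $D$. The numbers $s_1^2,\dots,s_r^2$ are the eigenvalues of $C(AQ)^T(AQ)C$, where $C=((BDQ)^TBDQ)^{1/2}$. By Lemma 3.2, this matrix has density at most $\mathrm{poly}\cdot\mathbb E[(\det C)^{-r-1}]$. By Lemma 3.1(2) and $d\ge d_0$, the expectation is at most poly. Changing to eigenvalue coordinates, the density of $(s_1,\dots,s_r)$ in the region $s_1\le\mathrm{poly}$ is at most
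$$\mathrm{poly}\cdot\prod_{p<p'\le r}(s_p^2-s_{p'}^2)\prod_{p\le r}s_p\le\mathrm{poly}\cdot g.$$

For a slow balanced move, (2) gives $|\operatorname{tr}(R^T\Delta)|\le\epsilon$. First suppose $r\le2$. The absolute eigenvalues of the symmetric part of $R^T\Delta$ are within $\rho$ of the $s_p$. Hence $g\le s_1-s_2\le\mathrm{poly}\cdot\rho$, which has probability at most $\mathrm{poly}\cdot\rho^2$.

Now suppose $r\ge3$. In the notation of (4), we have $\operatorname{tr}(R^T\Delta)=\sum_ps_pO_{pp}$, and $1-O_{pp}^2\le4d\rho^2/g^2$ for $p\le r$. So for some choice of signs, $|\sum_{p\le r}\pm s_p|\le\mathrm{poly}\cdot\rho^2/g^2$. This linear form is linearly independent of each single gap, so the probability is at most
$$\mathrm{poly}\cdot\int_0^{\mathrm{poly}}g\min(1,\rho^2/g^2)\,dg\le\mathrm{poly}\cdot\epsilon\log(1/\epsilon).$$
This completes the proof of Proposition 4.1. □

## 5. Shears

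Critical rotations depend on the input in a complicated way, but only through $\Delta$. We will therefore randomize the factorization $\Delta=BDA^T$ while keeping the product fixed.

Let $h$ be an $m\times n$ matrix with $hDh=0$. The **shear** $L_h$ is the map
$$B\mapsto B(I+Dh),\qquad A^T\mapsto(I-hD)A^T .$$
For any $D'$ with $hD'h=0$, it acts by
$$BD'A^T\ \mapsto\ BD'A^T+B(DhD'-D'hD)A^T.\tag{5}$$
In particular, it fixes $\Delta$.

In this section, $h$ is uniform in a cube of side $1/\mathrm{poly}$ within a linear space where $hDh'=0$ for all $h,h'$. Then $L_hL_{h'}=L_{h+h'}$. So when we apply Lemma 3.3, we may translate the cube and assume that the base input $\omega$ itself lies in $\mathcal E$.

### 5.1. Independence of a few points

For $c=(f_1,f_2,g_1,g_2)\in(\mathbb R^m)^2\times(\mathbb R^n)^2$, put
$$\Phi_R(c)=RAf_1+\Delta Af_2+Bg_1+R\Delta^TBg_2 .$$

**Definition 5.1.** *Let $\mathcal A\subseteq\mathbb R^m$, $\mathcal B\subseteq\mathbb R^n$ and $\mathcal S\subseteq\mathcal W$ be subspaces. We say $(\mathcal A,\mathcal B)$ is* **free over** *$\mathcal S$ if $\|P_{B\mathcal S}\Phi_R(c)\|\ge\xi\|c\|$ for every $R$ critical for $\Delta$ and every $c\in\mathcal A^2\times\mathcal B^2$.*

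By duality, freeness lets us choose $y\in B\mathcal S$ so that the four functionals
$$\langle y,RAf\rangle,\quad\langle y,\Delta Af\rangle\quad(f\in\mathcal A),\qquad\langle y,Bg\rangle,\quad\langle y,R\Delta^TBg\rangle\quad(g\in\mathcal B)\tag{6}$$
are any prescribed functionals of norm at most poly, with $\|y\|\lesssim1/\xi$.

**Proposition 5.1.** *Fix a regular $D$ and subspaces with $\dim\mathcal A,\dim\mathcal B\le r/100$ and $\dim\mathcal S\ge r/4$. The event that the input is tame and $(\mathcal A,\mathcal B)$ is not free over $\mathcal S$ is $r$-rare.*

*Proof.* Fix a unit vector $c$ from a $\xi$-net of size $(3/\xi)^{r/25}$. We bound the probability that the input is tame and $\|P_{B\mathcal S}\Phi_R(c)\|\lesssim\xi$ for some critical $R$. Some coordinate of $c$ is at least $1/\mathrm{poly}$ in absolute value, and we choose the shears according to that coordinate.

Apply Lemma 3.3, and fix a tame base input and $R$ from the list. Let $x_h$ be the value of $\Phi_R(c)$ after the shear. By criticality, $R\Delta^T|_W$ is within $O(\rho)$ of a symmetric operator $S$ on $W$. Also, $\Delta\Delta^T|_W$ is within $\mathrm{poly}\cdot\rho$ of $S^2$.

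*Suppose the large coordinate is $g_1(j)$ or $g_2(j)$.* Take $h=fe_j^T$, where $f$ lies in the row space of $D$ and is orthogonal to $\mathcal A$ and to $D^Te_j$. This shear adds $y=BDf$ to $b_j$. It fixes $A$ on $\mathcal A$, and it fixes the space $W_1=B(\mathcal S\cap e_j^\perp)$. The event therefore requires
$$\|P_{W_1}(x_0+\pi(S)y)\|\lesssim\xi,\tag{7}$$
where $\pi(\lambda)=g_1(j)+g_2(j)\lambda$.

*Suppose the large coordinate is $f_1(i)$ or $f_2(i)$.* Take $h=e_ig^T$, where $g\in\mathcal W$ is orthogonal to $\mathcal B$ and to $De_i$. Define $y\in W$ by $\langle y,Bv\rangle=\langle g,v\rangle$ for all $v\in\mathcal W$. The shear subtracts $\Delta^Ty$ from $a_i$ and fixes $B$ on $\mathcal B$. For $v\in\mathcal S$, it replaces $Bv$ by $Bv+\langle y,Bv\rangle w_i$.

Fix $\mu=\langle w_i,x_h\rangle$ to within $\xi$, at the price of a factor $\mathrm{poly}/\xi$. The event then requires $\langle Bv,x_h+\mu y\rangle\lesssim\xi\|v\|$ for all $v\in\mathcal S$. This is (7) with $W_1=B\mathcal S$ and $\pi(\lambda)=\mu-f_1(i)\lambda-f_2(i)\lambda^2$.

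In both cases, $y$ is a linear function of $h$ with $\|y\|\gtrsim\|h\|$, and its range has codimension at most $r/100+1$ in $W$. The polynomial $\pi$ has degree at most two and a coefficient of size at least $1/\mathrm{poly}$. So the set of $|\lambda|\le\mathrm{poly}$ with $|\pi(\lambda)|\le\gamma^8$ consists of at most two intervals, each of length at most $\gamma^3$.

Two eigenvalues of $S$ in the same interval give a close pair. Hence $\pi(S)$ has at most $\eta k+2$ singular values below $\gamma^8$. It follows that $h\mapsto P_{W_1}\pi(S)y$ has at least
$$(r/4-1)-(r/100+1)-(\eta k+2)\ge r/5$$
singular values $\gtrsim1$. By Lemma 3.1(1), the total probability is at most $\epsilon^{-3\eta k}\gamma^{-O(r)}\xi^{\,r/5-r/25-1}$. □

### 5.2. One rotation cannot serve two matrices

From now on, $q=\lfloor r/2000\rfloor$. We call $D'$ **far from** $D$ if there are $q$ rows and $q$ columns, suitably ordered, on which one of the two matrices is $-I_q$ and the other is $0$.

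**Proposition 5.2.** *Fix a regular $D$, a subspace $\mathcal S\subseteq\mathcal W$ of dimension $\lceil r/4\rceil$, and a move or assignment matrix $D'$ of rank at least $r$ that is far from $D$. The following event is $r$-rare: the input is tame and, for some $R$ critical for $\Delta$, the form*
$$\Omega(y,y')=\langle y,(\Delta'R^T-R\Delta'^T)y'\rangle$$
*on $B\mathcal S$ has rank at most $q/2$ up to $\epsilon^{1/4}$.*

*Proof.* Let $j_1,\dots,j_q$ be the rows and $i_1,\dots,i_q$ the columns. Let $H\in\{D,D'\}$ be the matrix that vanishes on them, and let $\mathcal B$ be spanned by these columns of $D$ and $D'$.

Choose a $q$-dimensional space $\mathcal J\subseteq\operatorname{col}(H)$ orthogonal to $\mathcal S+\mathcal B$, with orthonormal basis $g_1,\dots,g_q$. Put $\mathcal A=D^T\mathcal J+D'^T\mathcal J$. By Proposition 5.1, we may add to our event that $(\mathcal A,\mathcal B)$ is free over $\mathcal S$.

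Apply Lemma 3.3 with the shears $h=\sum_le_{i_l}h_l^T$, where $h_l\in\mathcal J$. They fix $\Delta$ and $B\mathcal S$. By (5), they add $BZA^T$ to $\Delta'$, where $Z=DhD'-D'hD$. The columns of $Z$ lie in $\mathcal B$, its rows lie in $\mathcal A$, and its row $j_l$ is $\pm h_l^TH$.

Fix a base input in the event, and fix $R$ from the list. Use (6) to choose $y_l,y'_p\in B\mathcal S$, for $l,p\le q$, of norm $\lesssim1/\xi$ and such that
$$\langle y_l,Bg\rangle=g(j_l)\ \ (g\in\mathcal B),\qquad\langle y_l,RAf\rangle=0\ \ (f\in\mathcal A),\qquad\langle y'_p,RAH^Tg\rangle=\langle g,g_p\rangle\ \ (g\in\mathcal J).$$
The shear then changes $\Omega(y_l,y'_p)$ by exactly $\pm\langle h_l,g_p\rangle$. We may take these $q^2$ numbers to be the independent coordinates of the cube.

On our event, the matrix $(\Omega(y_l,y_p'))$ has rank at most $q/2$ up to $\epsilon^{1/4}/\xi^2\le\epsilon^{1/5}$. By Lemma 3.1(2), the total probability is at most $\epsilon^{-3\eta k}\gamma^{-O(q^2)}\epsilon^{q^2/20}$. □

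**Corollary 5.3.** *The probability that the input is tame and some run has a slow regular move with $m\le400r$ is at most $\epsilon$.*

*Proof.* For each such $r$ there are $\nu^{O(r)}$ pairs $N,N'$. The assignment matrix $\Pi'$ has rank at least $r$, and it is far from $D$ by Remark 2.3. We have $B\Pi'A^T=M_{N'}+m\bar b_{N'}\bar a^T$, and $R$ is critical for $M_{N'}$. So the form $\Omega$ for $D'=\Pi'$ has rank at most $2$ up to $\rho$. Now apply Proposition 5.2. □

## 6. Consecutive slow moves

### 6.1. Consecutive rotations partly agree

**Definition 6.1.** *Let $N,N',N''$ be distinct assignments such that $D=\Pi'-\Pi$ and $D'=\Pi''-\Pi'$ are regular, with $r\le r'$ and $m>400r$. The pair $(D,D')$ is* **bad** *if there are $R,R'\in O(d)$ and $\psi\in\mathbb R^n$ such that:*

1. *$R$ is critical for $\Delta$, and $R'$ is critical for $\Delta'$;*
2. *(3) holds for $(D,R)$ and for $(D',R')$, with the same $\psi$;*
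3. *for $X=R-R'$, the matrix $P_WX$ has rank at most $r/2+3$ up to $\epsilon^{1/8}$.*

**Proposition 6.1.** *Suppose a run on a tame input has $d$ consecutive slow moves, all regular and all of rank less than $m/400$. Then there is a bad pair.*

*Proof.* Start at the middle move, and step to a neighboring move of smaller rank for as long as there is one. After at most $d/100$ steps we reach a move $N_j\to N_{j+1}$ whose rank $r$ is at most that of both its neighbors. Put $R=R_j$. We have two candidates, one forward in time and one backward:
$$(N,N',N'',R')=(N_j,N_{j+1},N_{j+2},R_{j+1})\quad\text{or}\quad(N_{j+1},N_j,N_{j-1},R_{j-1}).$$
Balanced moves preserve $\bar b_N$ and hence $\psi$. So both candidates satisfy the first two conditions, by Lemma 2.2. In both, $R$ is optimal to within $\epsilon$ for $M_N$ and $M_{N'}$, and $R'$ is optimal to within $\epsilon$ for $M_{N'}$.

Let $S_0,S_1,S_2$ be the symmetric parts of $M_NR^T$, $M_{N'}R^T$ and $M_{N'}R'^T$. The matrix $S=S_1-S_0$ is within $\rho$ of $R\Delta^T$, so at most $r$ of its eigenvalues exceed $\rho$ in absolute value. Changing the candidate negates $S$. We choose the candidate for which at most $r/2$ eigenvalues of $S$ are below $-\rho$.

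Each $S_l$ has at most one eigenvalue below $-\epsilon$. Otherwise, composing the rotation with a half-turn in the plane of two such eigenvectors would increase the trace by more than $\epsilon$.

By criticality, $S_1^2$ and $S_2^2$ both equal $M_{N'}M_{N'}^T$ up to an error $\lesssim\rho$. For positive semidefinite $Y$ and $Z$, we have $\|Y^{1/2}-Z^{1/2}\|\le\|Y-Z\|^{1/2}$ [5, Theorem X.1.1]. Hence $\big\||S_1|-|S_2|\big\|\lesssim\rho^{1/2}$, and so $S_1-S_2$ has rank at most $2$ up to $\rho^{1/2}$. Both $S_1R$ and $S_2R'$ are within $\rho$ of $M_{N'}$. Therefore $S_1X$ is within $2\rho$ of $(S_2-S_1)R'$, and it too has rank at most $2$ up to $\rho^{1/2}$.

Consequently, there is a subspace of codimension at most $r/2+3$ in which every unit vector $x$ gives a vector $z=Xx$ with three properties:

- $\|S_1z\|\lesssim\rho^{1/2}$;
- $z$ is orthogonal to the lowest eigenvector of $S_0$;
- $z$ is orthogonal to the eigenvectors of $S$ with eigenvalue below $-\rho$.

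For such $z$,
$$0\le\langle z,(S+\rho I)z\rangle\le\langle z,S_1z\rangle+(\epsilon+\rho)\|z\|^2\lesssim\rho^{1/2}.$$
The matrix $S+\rho I$ is positive semidefinite on an invariant subspace containing $z$, so $\|Sz\|\lesssim\rho^{1/4}$. Hence $\|\Delta^Tz\|\lesssim\rho^{1/4}$. General position gives $s_r(\Delta)\gtrsim1$ for regular $D$, and so $\|P_Wz\|\lesssim\epsilon^{1/8}$. □

**Proposition 6.2.** *The probability that the input is tame and has a bad pair is at most $\epsilon$.*

For each $r'$ there are $\nu^{O(r')}$ pairs. So it suffices to fix $(D,D')$ and show that being bad on a tame input is $r'$-rare. We distinguish four cases, using the notation
$$\mathcal W_0=\mathcal W\cap\mathcal W',\qquad W_0=B\mathcal W_0,\qquad E=D+D'=\Pi''-\Pi.$$
The matrix $E$ is a nonzero balanced move matrix. Let $J$ be its set of non-isolated vertices.

### 6.2. Case 1: Moves of very different sizes

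Suppose $r'\ge100r$. Since $r/2+3<r$, there is a unit vector $y=Bg$ with $g\in\mathcal W$ and $\|X^Ty\|\lesssim\epsilon^{1/8}$. Write $y=\Delta x$ with $\|x\|\lesssim1$. By criticality, $R^Ty$ equals $\Delta^TRx$ up to an error $\lesssim\rho$. Moreover, $\Delta^TRx=Af$ for some $f\in\operatorname{row}(D)$.

Hence $\|R'Af-Bg\|\lesssim\epsilon^{1/8}$, while $\|g\|\ge1/\mathrm{poly}$. So for the move $D'$, the pair $(\operatorname{row}(D),\mathcal W)$ is not free over $\mathcal W'$. This is $r'$-rare by Proposition 5.1.

In the remaining cases $r'<100r$, so it suffices to show that badness is $r$-rare.

### 6.3. Case 2: Moves with small overlap

Suppose $\dim\mathcal W_0<r/4$. The idea is that $R$ and $R'$ are determined by the shapes of the two moves, while the angles between the moves are still random.

Extend a spanning forest of the graph of $D'$, using edges of $D$, to a spanning forest of the union of the two graphs. This adds $p=r-\dim\mathcal W_0>3r/4$ edges. Let $F$ be their incidence matrix, so that $\mathcal W=\mathcal W_0\oplus\operatorname{col}(F)$. Put $Y=BF$.

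Condition on $A$ and $BP_{\mathcal W'}$. This fixes $\Delta'$, $W'$ and $W_0$, and we fix $R'$ from the list. Now $Y=Y_0+\sigma\Gamma C$, where $\Gamma$ is standard Gaussian and $C^2=F^T(I-P_{\mathcal W'})F$. Since the whole forest has least singular value at least $1/\mathrm{poly}$, we have $\|C^{-1}\|\le\mathrm{poly}$. Projections of $Y$ onto orthogonal subspaces of $\mathbb R^d$ are independent.

Condition also on $P_{W_0}Y$. Let $U$ consist of $p$ orthonormal columns in $W'\cap W_0^\perp$, and put $Z=U^TY$. Apply Lemma 3.2 to the component of $Y$ orthogonal to $W'$. It shows that the joint density of $(Z,Y^TY)$ is at most $\nu^{O(r^2)}$.

Fix a value of $Y^TY$. Together with the conditioning, it determines $B|_{\mathcal W}$ up to an orthogonal map $Q$ of $\mathbb R^d$. Replacing $B$ by $QB$ replaces a critical $R$ by $QR$, and leaves $R^TY$ unchanged. By Lemma 3.5, $R^TY$ therefore has at most $\epsilon^{-3\eta k}$ values up to an error $\lesssim\rho$, and these values do not depend on $Z$.

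By condition 3, the matrix
$$(R'^TU)^T(R^TY)-Z=(R'^TU)^TX^TY$$
has rank at most $r/2+3$ up to $\epsilon^{1/8}$. Note that $p-r/2-3\ge r/5$. Apply Lemma 3.1(2) to the uniform distribution on a cube of side poly. For each value of $R^TY$, the possible $Z$ have volume at most $\gamma^{-O(r^2)}\epsilon^{r^2/200}$. Summing over both lists and integrating over the bounded range of $Y^TY$ shows that this case is $r$-rare.

### 6.4. Case 3: Overlapping moves that do not nearly cancel

In the last two cases, $\dim\mathcal W_0\ge r/4$. Since $k+k'<303r<m$, some point $a_*$ of $A$ takes part in neither move. It still affects (3) through $\bar a$, and this lets us strengthen condition 3 on $W_0$.

**Lemma 6.3.** *Outside an $r$-rare event, any $R,R'$ that witness badness on a tame input satisfy*
$$P_{W_0}X\ \text{ has rank at most }q/4\text{ up to }\epsilon^{1/4}.\tag{8}$$

*Proof.* Condition on all points except $a_*$, and fix $R$ and $R'$ from their lists. Write a unit vector $v\in\mathcal W_0$ as $v=Df=D'f'$, with $\|f\|,\|f'\|\le\mathrm{poly}$. Combining the inequalities (3) eliminates $\psi$ and gives
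$$\sum_if_i\langle w_i,Ra_i\rangle-\sum_if'_i\langle w'_i,R'a_i\rangle-\langle Bv,X\bar a\rangle\lesssim\rho .$$
The two sums are fixed, so $P_{W_0}Xa_*$ is prescribed up to an error $\lesssim\rho$.

If (8) fails, then for the listed matrices, $P_{W_0}X$ has more than $q/4$ singular values that are at least $\epsilon^{1/4}/2$. By Lemma 3.1(1), the total probability is at most $\epsilon^{-909\eta r}\gamma^{-O(r)}\epsilon^{q/16}$. □

Now suppose $|J|\ge10q$. For each $j\in J$, choose $i$ with $N(i)=j\ne N''(i)$. Draw arcs from $j$ to $N'(i)$ and $N''(i)$, omitting loops. The resulting digraph is 5-colorable, so $J$ contains an independent set of size $2q$. Among its vertices, either $q$ have $N'(i)=N(i)$, or $q$ have $N'(i)\neq N(i)$. The corresponding rows $j$ and columns $i$ show that $D'$ is far from $D$.

On the other hand,
$$\Delta'R^T-R\Delta'^T=(\Delta'R'^T-R'\Delta'^T)+(\Delta'X^T-X\Delta'^T).$$
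The first term has norm at most $\rho$. By (8), the form on $W_0$ given by the second term has rank at most $q/2$ up to $\epsilon^{1/4}$. This is $r$-rare by Proposition 5.2, applied with a fixed $\mathcal S\subseteq\mathcal W_0$.

### 6.5. Case 4: Moves that nearly cancel

Finally, suppose $|J|<10q$, so that $D'$ undoes most of $D$. We may assume (8). We first show that $X$ almost vanishes on the common part of the two moves. We then show that this conflicts with $E\ne0$.

**Coordinates on the common part.** In the graph of $D$, take as roots the vertices of $J$, together with one vertex from each component that misses $J$. Since components are strongly connected, every other vertex has an outgoing edge on a shortest directed path to the roots. These edges form a forest $F$ with $|F|\ge r-|J|$. Their tails lie outside $J$, so $Ee_i=0$ for $i\in F$.

For $i\in F$, let $-c_i$ be the indicator vector of the vertices whose path in $F$ to a root uses $i$. Then $c_i^TE=0$, and $c_i^TDe_l=\delta_{il}$ for $l\in F$. Put $\alpha_i=AD^Tc_i$. We obtain
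$$\Delta=\sum_{i\in F}w_i\alpha_i^T+BD_1A^T,\qquad D_1=\Big(I-\sum_{i\in F}De_ic_i^T\Big)D.\tag{9}$$
The matrix in parentheses annihilates an $|F|$-dimensional subspace of $\mathcal W$, so $\operatorname{rank}D_1\le|J|$.

For $i,l\in F$, define
$$K_{il}=\langle w_i,X\alpha_l\rangle,\qquad\tau_i=\langle w_i,X(a_i-\bar a)\rangle .$$
Here $w_i=-w_i'\in W_0$. Adding the two instances of (3) gives $|\tau_i|\le\epsilon$.

**Lemma 6.4.** *Outside an $r$-rare event, any $R,R'$ that witness badness on a tame input satisfy $\|K\|\lesssim\epsilon^{1/4}$.*

*Proof.* For distinct $i,l\in F$, let $L(i,l;x)$ be the shear with $h=xe_ic_l^T$, followed by adding $x\alpha_l$ to $a_*$. This linear map fixes $\bar a$, and by (5) it fixes both $\Delta$ and $\Delta'$. Among the vectors indexed by $F$, it changes only
$$w_l\mapsto w_l+xw_i,\qquad a_i\mapsto a_i-x\alpha_l,\qquad\alpha_i\mapsto\alpha_i-x\alpha_l .$$

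Fix two elements of $F$ and call them $1$ and $2$. Let $\mathcal E$ be the set of inputs with the following properties: all points have norm at most $2\nu^2$; both $\Delta$ and $\Delta'$ are separated; and some critical $R,R'$ give $|K_{21}|\ge\epsilon^{1/4}$ and $|\tau_l|\le\epsilon$ for all $l\in F\setminus\{1,2\}$.

To bound $\Pr[\mathcal E]$, we use Lemma 3.3 with the map that applies $L(2,l;x_l)$ for all these $l$, and then $L(l,1;y_l)$ for all these $l$. The $x_l$ and $y_l$ are independent and uniform in $[0,1/\mathrm{poly}]$. Fix $R$ and $R'$ from their lists. The map does not change $K_{21}$, so we may assume $|K_{21}|\ge\epsilon^{1/4}/2$. It turns $\tau_l$ into
$$\langle w_l+x_lw_2,\ X(a_l-\bar a-y_l\alpha_1)\rangle .$$
This depends only on $(x_l,y_l)$. It is affine in $y_l$, with slope $-K_{l1}-x_lK_{21}$. The slope is below $\epsilon^{3/8}$ in absolute value with probability $\lesssim\epsilon^{1/8}$. Otherwise, $\tau_l\lesssim\rho$ has probability $\lesssim\epsilon^{1/8}$. By independence,
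$$\Pr[\mathcal E]\le\epsilon^{-909\eta r}\gamma^{-O(r)}\epsilon^{(|F|-2)/8},$$
so $\mathcal E$ is $r$-rare. Taking all choices of $1$ and $2$, we may assume that every off-diagonal entry of $K$ is below $\epsilon^{1/4}$ in absolute value.

Next, fix a small $x=1/\mathrm{poly}$. The map $L(1,2;x)$ preserves $\tau_l$ for $l\ne1,2$, and it turns $K_{21}$ into
$$K_{21}+x(K_{11}-K_{22})-x^2K_{12}.$$
If $|K_{11}-K_{22}|\ge3\epsilon^{1/4}/x$, it therefore carries the input into $\mathcal E$. By Lemma 3.3, this is also $r$-rare.

Thus $K$ equals a multiple of the identity, up to an error $\lesssim\epsilon^{1/4}$. By (8), $K$ has rank at most $q/4<|F|$ up to $\epsilon^{1/4}$. So the multiple is itself $\lesssim\epsilon^{1/4}$. □

**The contradiction.** Put
$$\mathcal A=\operatorname{row}(D_1)+\operatorname{row}(E),\qquad\mathcal B=\operatorname{col}(D_1)+\operatorname{col}(E).$$
Both have dimension at most $20q\le r/100$. By Proposition 5.1, we may assume that $(\mathcal A,\mathcal B)$ is free over $\mathcal W$. Choose unit vectors $f_0\in\mathcal A$ and $g_0\in\mathcal B$ with $g_0^TEf_0=\|E\|\ge1$.

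Choose $y,y'\in W$ of norm $\lesssim1/\xi$ as follows. For $y$, the second functional in (6) is $\langle f_0,\cdot\rangle$ and the other three vanish. For $y'$, the fourth is $\langle g_0,\cdot\rangle$ and the other three vanish. Put $x=\Delta^Ty$ and $x'=\Delta^Ty'$.

Since the first and third functionals vanish, (9) gives
$$x=\sum_{l\in F}\langle w_l,y\rangle\alpha_l,\qquad\Delta R^Ty=\sum_{i\in F}\langle R\alpha_i,y\rangle w_i .$$
The second vector is within $\rho\|y\|$ of $Rx$. Since $R$ and $R'$ are orthogonal,
$$\|Xx\|^2=2\langle Rx,Xx\rangle\lesssim(\|K\|+\rho)\|y\|^2 .$$
So $\|Xx\|\lesssim\epsilon^{1/8}/\xi$, and the same holds for $x'$.

Now evaluate both criticality conditions on the pair $(x',x)$. In the one for $\Delta'$, we may replace $R'$ by $R$, at the cost just computed. Adding the two gives
$$\langle Rx',BEA^Tx\rangle-\langle Rx,BEA^Tx'\rangle\lesssim\epsilon^{1/8}/\xi^2\le\epsilon^{1/10}.$$
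By the choice of $y$ and $y'$, we have $EA^Tx'=0$ and $EA^Tx=Ef_0$. The left side is therefore $\langle R\Delta^Ty',BEf_0\rangle$. Up to an error $\lesssim\rho/\xi$, this equals
$$\langle y',R\Delta^TBEf_0\rangle=g_0^TEf_0\ge1,$$
a contradiction. This completes the proof of Proposition 6.2. □

## 7. Putting it together

*Proof of Theorem 1.1.* For $d<d_0$, use (1). Otherwise, combine Propositions 3.4, 4.1, 6.1 and 6.2 with Corollary 5.3. For every $\epsilon\le\nu^{-C_0}$, they give
$$\Pr[\text{the input is bounded and some run has $d$ consecutive slow moves}]\le\mathrm{poly}\cdot\epsilon\log(1/\epsilon).$$

On a bounded input, $\phi_1\le\phi(N_1,I,0)\le4m\nu^4$. If no $d$ consecutive moves are all slow, the potential drops by more than $\epsilon$ in every block of $d$ moves. Then
$$T\le d(4m\nu^4/\epsilon+1)+2\le\nu^8/\epsilon.$$
Taking $\epsilon=\nu^8/x$, we find that for every $x\ge\nu^{C_0+8}$,
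$$\Pr[\text{the input is bounded and }T>x]\le\mathrm{poly}\cdot\frac{\log x}{x}.$$
By (1), $T\le n^m+1$ always holds, so unbounded inputs contribute at most $1$ to the expectation. Therefore
$$\mathbb E[T]\le2+\nu^{C_0+8}+\mathrm{poly}\cdot\sum_{x=1}^{n^m}\frac{\log x}{x}\le\nu^{O(1)}.\qquad\square$$

## 8. Discussion and open problems

Rotations do not change the smoothed behavior of `ICP`: the expected number of iterations is polynomial in every dimension, as it is for translations. The proof uses only that each iteration returns some optimal motion, so it also covers runs in which $M_N$ is singular and the rotation jumps.

The most obvious weakness is the exponent. It is large because we exclude all regular moves of rank at least $r_0$ by one argument, and pay for the smaller moves by enumeration. A bound that improves on the worst case in three dimensions would need a much more economical analysis.

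The worst case under rigid motions is also unresolved. The exponent is $O(d^2)$ by (1), while the instances inherited from translations give only $\Omega(d)$.

Finally, our proof does not cover the variant that also optimizes a scale factor, or the point-to-plane objective [3]. For the latter, the correspondence step need not decrease the objective, so even the choice of a potential is unclear. Trimmed `ICP` [4], which discards the worst matches in each iteration, has a decreasing potential and may be a more accessible next case.
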